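\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{On the mean-field $GI/GI/1$ queue with singular intensities: the critical constant and the exploding fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mean-field $GI/GI/1$ queue is studied whose Borel interaction kernels may have a singularity of the scale-invariant order $-1$ in the elapsed times of the two interacting queues. Under a negative moment condition on the initial elapsed times, the process exists and is unique in law up to a time $T^*$. This time is finite only if, with positive probability, infinitely many customers arrive before it. For the arrival kernel $c\,x^{-a}(x')^{a-1}$, $0<a<1$, and any service kernel of the class, $T^*=\infty$ if and only if $c\le a$, and for $c>a$ the probability of explosion is exactly $a/c$. For the kernel $c/(x+x')$ the corresponding numbers are $2$ and $2/c$. If $a=c=1/2$ and the initial elapsed arrival time has a bounded density and a finite moment of order $1/2$, the input converges to a Weibull renewal stream whose scale is fixed by that moment.

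\noindent
keywords: $GI/GI/1$; mean-field; singular intensities; weak uniqueness; explosion; entropy

\noindent
MSC: 60K25; 60K35; 90B22
\end{abstract}

\section{Introduction}
In the mean-field $GI/GI/1$ model of Veretennikov \cite{V}, the state $X=(k,x,y)$ consists of the number of customers, the time since the last arrival and the elapsed service time. The intensities of arrival and service are averages of kernels $\lambda^\pm(t,X,X')$ over an independent copy $X'$ of the current state. Existence is proved in \cite{V} for bounded continuous kernels, and weak uniqueness for kernels bounded above and away from zero. It is suggested there that the upper bound can be relaxed for existence but matters for uniqueness.

Standard laws for bursty traffic, such as the Weibull and gamma laws with shape less than one, have hazard rates that are unbounded at zero. In an ordinary queue this is harmless, because the singularity is integrable. The kernel of \cite{V}, however, depends on two clocks. Both may be near zero at once, and each arrival sets a clock back to zero. How singular may the kernel be before this feedback destroys the process? A change of the time unit turns $\lambda(x,x')$ into $r\lambda(rx,rx')$, so the borderline kernels are homogeneous of degree $-1$. Two examples are
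\begin{equation}\label{ex}
\lambda^+=\frac{c}{x^{a}(x')^{1-a}}\quad(0<a<1),\qquad\qquad \lambda^+=\frac{c}{x+x'} .
\end{equation}
The first is a Weibull hazard rate multiplied by a measure of recent activity in the other queues. The second is a Pareto hazard rate whose scale is the clock of another queue. No rescaling removes the constant $c$.

We show that the value of $c$ decides the matter. Throughout, the initial elapsed times are assumed to have a finite negative moment. For a class of Borel kernels containing \eqref{ex}, uniqueness always holds, and existence can end only through an explosion of arrivals with positive probability. For the kernels \eqref{ex} the solution is global exactly when $c\le c_*$, where $c_*=a$ and $c_*=2$, respectively. If $c>c_*$, then at a finite deterministic time \emph{exactly the fraction $c_*/c$ of the queues explodes}. This fraction depends neither on the initial law nor on the service kernel, which may itself be critically singular with an arbitrarily large constant. For the kernel $c/\sqrt{xx'}$ we also find an entropy identity. If $x_0$ has a bounded density and $\E\sqrt{x_0}<\infty$, it shows that the mean number of arrivals grows logarithmically for $c<1/2$, and that the input becomes a renewal stream for $c=1/2$.

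Here ``fraction'' means probability for the tagged queue: as in \cite{V}, convergence of finite systems is not treated. For a general kernel of the class we obtain sufficient conditions and bounds, which need not match. Continuation after the explosion is not considered.

For bounded rates, contraction in total variation is a classical way to construct nonlinear jump processes, see \cite{Gr}, \cite{Ko}. Mean-field queues with non-exponential service are studied in \cite{AR}, \cite{BRS}, \cite{RS}, and our local construction is a weighted version of the coupling used in \cite{BRS}. Locally Lipschitz coefficients are treated in \cite{Er}. The arrival clock alone is an elapsed-time model of the kind studied for neurons in \cite{PPS}, \cite{CCT}. Blow-up is known for integrate-and-fire equations \cite{CCP} and for moments of McKean--Vlasov diffusions \cite{HLS}. As far as we know, none of these results covers \eqref{ex}. The closest analogue is the planar Keller--Segel equation, with its critical mass \cite{BDP} and its quantized collapse \cite{Su}. From that theory we borrow three ideas: symmetrization of a moment identity, its localization, and regularity when little mass concentrates. Our model has no diffusion, and the proofs work with trajectories. The entropy identity rests on the maximum entropy property of the exponential law, as does the entropy bound for point processes in \cite{McF}.

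The Main section has three subsections, devoted to existence and uniqueness, to the critical constant, and to long time behaviour. Each contains one theorem and its proof. Appendix 1 recalls the Poisson embedding lemma, and Appendix 2 proves the entropy identity.

\section{Main section}
The state space is
\[
{\cal X}=\{(k,x,y)\in\mathbb Z_+\times[0,\infty)^2:\ y=0 \mbox{ if } k=0\}.
\]
Between jumps $x$ grows at unit speed, and so does $y$ when $k\ge1$. An arrival sends $(k,x,y)$ to $(k+1,0,y)$, and a departure sends it to $(k-1,x,0)$. Let $N^+_t$ and $N^-_t$ count the arrivals and departures in $(0,t]$, and put $N=N^++N^-$. The kernels $\lambda^\pm(t,X,X')$ are non-negative Borel functions, with $\lambda^-=0$ when $k=0$, and
\[
\Lambda^\pm[t,X,\mu]=\int\lambda^\pm(t,X,X')\,\mu(dX'),\qquad \bar\Lambda=\Lambda^++\Lambda^- .
\]
A \emph{solution on $[0,T)$} is a process $X_t=(k_t,x_t,y_t)$ with such trajectories and the given initial law $\mu_0$, for which $\E N_t<\infty$ for $t<T$ and
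\[
N^\pm_t-\int_0^t\Lambda^\pm[s,X_s,\mu_s]\,ds,\qquad \mu_s={\cal L}(X_s),
\]
are martingales. Dynkin's identity of \cite{V} then follows from the compensation formula.

Put $z=x\wedge y$ if $k\ge1$ and $z=x$ if $k=0$. Primed letters refer to $X'$. Fix $\beta\in[1/2,1)$ and set
\[
\alpha=1-\beta,\qquad w_\gamma(s)=(s\wedge1)^{-\gamma},\qquad
\Phi(s,s')=w_\beta(s)w_\alpha(s')+w_\alpha(s)w_\beta(s').
\]
A solution has $z_t>0$ a.s.\ for each $t>0$, so conditions on the kernels are imposed only for $z,z'>0$.

\medskip
{\bf The assumptions}, with a constant $K>0$:
\begin{itemize}
\item[(A1)] $(\lambda^++\lambda^-)(t,X,X')\le K\Phi(z,z')$.
\item[(A2)] $\E\, w_\beta(z_0)<\infty$.
\item[(A3)] $\lambda^+(t,X,X')\le K\Phi(x,x')$.
\end{itemize}

No continuity and no lower bound are required, and $K$ may be large. Condition (A3) says that the arrival kernel is not singular in the service clocks. It holds for the first kernel in \eqref{ex} if $\beta\ge a\vee(1-a)$, and for the second one with any $\beta$. Some condition like (A2) is necessary. Indeed, if $x_0=0$, then for either kernel the mean arrival rate at time $t$ is at least $c\,\PP(N_t^+=0)^2/(2t)$. This is not integrable at zero, so there is no solution.

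We write
\[
M(t)=\E\, w_\beta(z_t),\qquad u(t)=\E\,\bar\Lambda[t,X_t,\mu_t],
\]
so that $\E N_t=\int_0^tu(s)\,ds$. Let $\zeta_t$ be the time since the last jump, with $\zeta_t=z_0+t$ before the first one. Then $z_t\ge\zeta_t$, and summation over all jumps gives
\begin{equation}\label{volt}
M(t)\le M(0)+\int_0^tw_\beta(t-s)u(s)\,ds .
\end{equation}
We also need an elementary bound. Let $n$ be a sub-probability density on $(0,\infty)$ with $n\le U$ and $\int_0^rn\le\epsilon$, where $r\le1$. Moving the mass in $(0,r]$ as far to the left as possible, we get
\begin{equation}\label{bath}
\int_0^\infty w_\gamma(s)n(s)\,ds\le r^{-\gamma}+U\int_0^{\epsilon/U}s^{-\gamma}ds
=r^{-\gamma}+\frac{\epsilon^{1-\gamma}U^\gamma}{1-\gamma},\qquad 0<\gamma<1 .
\end{equation}

\subsection{Existence and weak uniqueness}

\begin{theorem}\label{t1}
Assume (A1) and (A2). There are $T^*\in(0,\infty]$ and a Markov solution on $[0,T^*)$, with $M$ locally bounded, such that any solution on any interval $[0,T)$ has $T\le T^*$ and coincides with it in law on $[0,T)$. If $T^*<\infty$, then
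\[
q:=\PP(\mbox{infinitely many arrivals before }T^*)\ \ge\ \frac{\alpha\beta}{2K}.
\]
\end{theorem}

{\em Proof of Theorem \ref{t1}.} \emph{1. Given intensities.} Let $\Pi^\pm$ be independent Poisson measures on $(0,\infty)^2$ with Lebesgue intensity, independent of $X_0$. For Borel intensities $h^\pm(t,X)$ with $h^++h^-\le Lw_\beta(z)$, consider the equation
\begin{equation}\label{thin}
N^\pm_t=\int_{(0,t]}\int_0^\infty 1\big(v\le h^\pm(s,X_{s-})\big)\,\Pi^\pm(ds,dv).
\end{equation}
Since $w_\beta$ is locally integrable, it is solved uniquely from one jump to the next. After each jump, the conditional probability of no jump in the next unit of time is at least $e^{-L/\alpha}$. Hence $\E N_t<\infty$, and $X$ is a Markov process.

Let $\delta\le1$ and $L\delta^\alpha/\alpha\le1/4$. Inequality \eqref{volt} holds for this process, with a mean jump rate $u\le LM$. So $M$ is integrable on $[0,\delta]$, and
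\[
M\le M(0)+{\cal K}M,\qquad {\cal K}f(t):=L\int_0^t(t-s)^{-\beta}f(s)\,ds .
\]
The operator ${\cal K}$ has norm at most $1/4$ on bounded functions. The kernel of ${\cal K}^j$ is $(L\Gamma(\alpha))^j(t-s)^{j\alpha-1}/\Gamma(j\alpha)$, so ${\cal K}^jM\to0$. Iteration yields
\begin{equation}\label{lin}
M(t)\le\tfrac43M(0),\qquad t\le\delta .
\end{equation}

Suppose that $X^1,X^2$ have finite mean numbers of jumps and satisfy \eqref{thin} with the same $X_0,\Pi^\pm$ and with any intensities $h_1^\pm,h_2^\pm$. Let $\tau$ be the first time at which their counting processes differ, and put $S_t=\{\tau\le t\}$. By the compensation formula,
\begin{equation}\label{D}
D(t):=\PP(S_t)=\int_0^t\E\Big[\sum_\pm|h_1^\pm-h_2^\pm|(s,X^1_s);\ S_s^c\Big]ds .
\end{equation}

\emph{2. Existence.} Put $\bar M=2M(0)$ and $L=2K\bar M$, and take the largest $\delta$ allowed in Step 1. For a signed measure let $\|\nu\|_\beta=\int w_\beta(z)\,d|\nu|$. The measurable flows $(\nu_t)_{t\le\delta}$ of probability measures with $\sup_t\|\nu_t\|_\beta\le\bar M$ form a complete metric space for the distance $\sup_t\|\nu^1_t-\nu^2_t\|_\beta$. For such a flow, $h^\pm=\Lambda^\pm[t,X,\nu_t]$ satisfies the bound of Step 1. By \eqref{lin}, the marginals of the resulting process belong to the same space.

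Take two flows at distance $\Delta$ and couple the two processes as above. By (A1), $\sum_\pm|h^\pm_1-h^\pm_2|\le2K\Delta\, w_\beta(z)$, so $D'\le L\Delta$. On $S_t$ the variable $z^i_t$ is at least the time since the later of $\tau$ and the last jump of $X^i$. Therefore $Z_i(t):=\E[w_\beta(z^i_t);S_t]\le\bar M$ satisfies
\[
Z_i(t)\le\int_0^t(t-s)^{-\beta}\big(D'(s)+LZ_i(s)\big)ds\le\tfrac14\big(\Delta+\sup Z_i\big).
\]
Thus $Z_i\le\Delta/3$, and the marginals are at distance at most $\sup(Z_1+Z_2)\le2\Delta/3$. The fixed point of this contraction gives a Markov solution on $[0,\delta]$.

Repeat the construction from time $\delta$, and so on. The length of each step is a positive non-increasing function of the current value of $M$. We obtain a solution on some $[0,T^*)$ for which $M$ and $u\le2KM^2$ are locally bounded. If $T^*<\infty$, then $M$ is unbounded on $[0,T^*)$, and by \eqref{volt} so is $u$.

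\emph{3. Explosion.} Suppose that $T^*<\infty$ and $q<\epsilon<\alpha\beta/(2K)$. Since $N^-\le k_0+N^+$, the number $q$ is also the probability of infinitely many jumps before $T^*$. Hence the probability of a jump in $[T^*-2r,T^*)$ decreases to $q$ as $r\downarrow0$. For some small $r\le 1$ we thus have
\[
\PP(\zeta_t\le r)\le\epsilon,\qquad T^*-r\le t<T^* .
\]
On $\{N_t\ge1\}$ the variable $\zeta_t$ has a density bounded by $U(t):=\sup_{s\le t}u(s)$. On $\{N_t=0\}$ we have $\zeta_t\ge z_0$. Using (A1), and \eqref{bath} with $\gamma=\alpha$ and $\gamma=\beta$, we find for these $t$ that
\[
u(t)\le2K\,\E w_\alpha(\zeta_t)\,\E w_\beta(\zeta_t)\le\frac{2K\epsilon}{\alpha\beta}\,U(t)+C\big(1+U(t)^\beta\big),
\]
with $C$ independent of $t$. As $2K\epsilon<\alpha\beta$ and $\beta<1$, the function $U$ is bounded. This contradicts Step 2.

\emph{4. Uniqueness.} Let $X^2$ be any solution on $[0,T)$, with marginals $\mu^2_t$; no bound on $\|\mu_t^2\|_\beta$ is assumed. By Lemma \ref{emb} we may suppose that it satisfies \eqref{thin}. Realize the solution $X^1$ of Step 2 with the same $X_0,\Pi^\pm$. The function $D$ is continuous and $D(0)=0$. So it suffices to show that $D(t_0)=0$, for $t_0<T\wedge T^*$, implies $D(t)=0$ for $t=t_0+\delta$ with some $\delta\in(0,1]$. Let $\bar M$ bound $\|\mu^1_s\|_\beta$ near $t_0$.

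On $S_s$ let $\sigma^i_s$ be the time since the later of $\tau$ and the last jump of $X^i$. For $t_0\le s\le t$ we have $\sigma^i_s\le z^i_s\wedge\delta$. Put $Y_i(s)=\E[(\sigma^i_s)^{-\beta};S_s]$. Integration between consecutive jumps gives, on $S_t$,
\[
\alpha\int_\tau^t(\sigma^i_s)^{-\beta}ds=(\sigma^i_t)^\alpha+\int_{(\tau,t]}(\sigma^i_{s-})^\alpha\,dN^i_s .
\]
Since $\E N^i_t<\infty$, the function $Y_i$ is integrable, and
\begin{equation}\label{uv}
\alpha\int_{t_0}^tY_i\,ds\le\delta^\alpha D(t)+\int_{t_0}^t\E\big[(\sigma^i_s)^\alpha\bar\Lambda[s,X^i_s,\mu^i_s];S_s\big]ds .
\end{equation}
Now $\mu^i_s\le\mu^1_s+\PP(X^i_s\in\cdot\,;S_s)$. By (A1), the last integrand is at most
\[
2K\bar M\delta^\alpha Y_i(s)+K\,\E[(\sigma^i_s)^{\alpha-\beta};S_s]\,\E[(\sigma^i_s)^{-\alpha};S_s]+KD(s)Y_i(s).
\]
By H\"older's inequality the two expectations are at most $Y_i^{1-\alpha/\beta}D^{\alpha/\beta}$ and $Y_i^{\alpha/\beta}D^{1-\alpha/\beta}$, so their product is at most $DY_i$. Choose $\delta$ so small that $2K\bar M\delta^\alpha+2KD(t)\le\alpha/2$. Then \eqref{uv} gives $\int_{t_0}^tY_i\le2\delta^\alpha D(t)/\alpha$. Finally, $\|\mu^1_s-\mu^2_s\|_\beta\le Y_1(s)+Y_2(s)$, and \eqref{D} implies
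\[
D(t)\le2K\bar M\int_{t_0}^t(Y_1+Y_2)\,ds\le\frac{8K\bar M\delta^\alpha}{\alpha}\,D(t).
\]
For small $\delta$ this forces $D(t)=0$. The two solutions therefore agree on $[0,T\wedge T^*)$. The case $T>T^*$ is excluded by $q>0$. Theorem \ref{t1} is proved.

\subsection{The critical constant and the exploding fraction}
Fix $p\in(0,1]$. For a kernel $\lambda$ define
\[
R_p[\lambda](t,X,X')=\frac{x^p\lambda(t,X,X')+(x')^p\lambda(t,X',X)}{p\,\big(x^{p-1}+(x')^{p-1}\big)} .
\]
Let $\overline\kappa$ and $\underline\kappa$ be the limits, as $\rho\downarrow0$, of the supremum and the infimum of $R_p[\lambda^+]$ over all $(t,X,X')$ with $x,x'\le\rho$.

\begin{theorem}\label{t2}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] If $\overline\kappa<\infty$ and $T^*<\infty$, then $\underline\kappa\, q\le1\le\overline\kappa\, q$. In particular, $\overline\kappa<1$ implies $T^*=\infty$.
\item[(b)] If $\lambda^+\le\lambda_0+C_0$, where $C_0\ge0$ is a constant and $\lambda_0\ge0$ is a kernel with $R_p[\lambda_0]\le1$ everywhere, then $T^*=\infty$.
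\item[(c)] If $R_p[\lambda^+]\ge\kappa$ everywhere, with a constant $\kappa>1$, then $T^*<\infty$.
\end{itemize}
\end{theorem}

For the first kernel in \eqref{ex} we have $R_a\equiv c/a$, and for the second $R_1\equiv c/2$. This gives the following.

\begin{corollary}\label{cor}
Let $\lambda^+$ be one of the kernels \eqref{ex}, put $c_*=a$ or $c_*=2$, respectively, and assume (A1) and (A2). If $c\le c_*$, then $T^*=\infty$. If $c>c_*$, then $T^*<\infty$ and $q=c_*/c$.
\end{corollary}

If, in addition, $\lambda^-\le Kw_\beta(y)$, as for ordinary Weibull service times of shape in $[\alpha,1]$, then the argument of Step 1 shows that only finitely many services end before a finite $T^*$. In that case, for $c>c_*$, the queue length tends to infinity as $t\uparrow T^*$ with probability exactly $c_*/c$, and otherwise stays bounded.

\medskip
{\em Proof of Theorem \ref{t2}.} \emph{1. A localized moment identity.} Fix $t_1\in[0,T^*)$ and $r>0$. For $t_1\le t<T^*$ put
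\[
B_t=\{x_t\le r+t-t_1\}=\{x_{t_1}\le r\}\cup\{\mbox{an arrival occurs in }(t_1,t]\},
\]
\[
b(t)=\PP(B_t),\qquad G(t)=\E[x_t^p;B_t],\qquad J(t)=p\,\E[x_t^{p-1};B_t].
\]
The events $B_t$ increase. After time $t_1$ a trajectory can enter them only at an arrival, when $x_t=0$. Hence
\[
x_t^p1_{B_t}=x_{t_1}^p1_{B_{t_1}}+\int_{t_1}^tp\,x_s^{p-1}1_{B_s}\,ds-\int_{(t_1,t]}x_{s-}^p1_{B_{s-}}\,dN_s^+ .
\]
All terms are integrable, since $\E N_t<\infty$. Thus $G$ is locally absolutely continuous and
\begin{equation}\label{vir}
G'=J-Q-\tilde Q ,
\end{equation}
where, with an independent copy $(X',B')$,
\[
Q(t)=\E[x_t^p\lambda^+(t,X_t,X_t');B_t\cap B_t'],\qquad
\tilde Q(t)=\E[x_t^p\lambda^+(t,X_t,X_t');B_t\setminus B_t'].
\]
Exchanging the two copies gives
\[
Q(t)=\frac p2\,\E\big[R_p[\lambda^+](t,X_t,X'_t)\,\big(x_t^{p-1}+(x_t')^{p-1}\big);B_t\cap B_t'\big].
\]
So $Q\le\kappa bJ$ if $R_p[\lambda^+]\le\kappa$ for $x,x'\le r+t-t_1$, and $Q\ge\kappa bJ$ if $R_p[\lambda^+]\ge\kappa$ there.

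When $T^*<\infty$ we write $\delta=T^*-t_1$, and $A$ denotes the event of infinitely many arrivals before $T^*$. By Theorem \ref{t1}, $q=\PP(A)>0$. The limit $x_*=\lim_{t\uparrow T^*}x_t$ exists a.s.; it is zero on $A$ and positive on $A^c$.

\emph{2. The bound $\overline\kappa q\ge1$.} Suppose that it fails. Choose $\kappa>\overline\kappa$ with $\eta:=(1-\kappa q)/2>0$. We take $r\le1/2$ small, and then $\delta\le r$ small. With $B_*=\bigcup_{t<T^*}B_t\subset\{x_*\le2r\}$ we have
\[
Q\le\kappa\,\PP(x_*\le2r)\,J,\qquad \PP(x_*\le2r)\to q\quad(r\to0).
\]
On $B_t\setminus B'_t$ we have $x_t\le2r$, $x_t\le x_t'$ and $x_t'\ge x_{t_1}'>r$. Also $\Phi(x,x')\le2w_\beta(x)w_\alpha(x')$ for $x\le x'$. So (A3) gives
\[
\tilde Q(t)\le\frac{2K}{p}\,(2r)^\alpha\,\E[w_\alpha(x_{t_1});x_{t_1}>r]\;J(t).
\]
As $\delta\to0$, the upper limit of the last expectation is at most $\E[w_\alpha(x_*);x_*\ge r]$. By dominated convergence, $r^\alpha\E[w_\alpha(x_*);x_*\ge r]\to0$ as $r\to0$. Therefore, for all small $r$ and all $\delta\le\delta_0(r)$, identity \eqref{vir} gives $G'\ge\eta J$ on $[t_1,T^*)$. After integration this reads $\E V\ge0$, where
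\[
V=x_*^p1_{B_*}-x_{t_1}^p1_{B_{t_1}}-\eta\int_{t_1}^{T^*}p\,x_t^{p-1}1_{B_t}\,dt .
\]
We estimate $V$ on three events.
\begin{itemize}
\item On $A\cap B_{t_1}$ we have $x_*=0$ and $x_t\le x_{t_1}+t-t_1$, so that
\[
V\le-x_{t_1}^p-\eta\big((x_{t_1}+\delta)^p-x_{t_1}^p\big)\le-\eta\delta^p .
\]
\item On $A^c\cap B_*$, either $B_{t_1}$ occurs and $x_*^p\le x_{t_1}^p+\delta^p$, or $x_*\le\delta$. In both cases $V\le\delta^p$.
\item Elsewhere $V\le0$.
\end{itemize}
Consequently,
\[
\eta\,\PP(A\cap B_{t_1})\le\PP(A^c\cap B_*)\le\PP(0<x_*\le2r).
\]
Letting $\delta\to0$ and then $r\to0$, we get $\eta q\le0$, a contradiction.

\emph{3. Proof of (b).} The constant $C_0$ contributes at most $C_0(x\vee x')/p$ to $R_p$, so $\overline\kappa\le1$. If $T^*<\infty$, Step 2 gives $q=1$. Take $t_1=0$. Then $G(t)\to0$ as $t\uparrow T^*$, for every $r$.

On the other hand, $\lambda_0$ contributes at most $bJ$ to $Q$. Since $x^p\lambda_0\le p\,x^{p-1}+p\,(x')^{p-1}$, it contributes at most $(1-b)J+e_r$ to $\tilde Q$, where $e_r=p\,r^{p-1}\PP(x_0>r)$. Thus $G'\ge-C_0G-e_r$, and
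\[
G(t)\ge e^{-C_0T^*}\E[x_0^p;x_0\le r]-T^*e_r .
\]
Since $e_r\to0$ as $r\to\infty$, the right side is positive for large $r$. This contradiction proves (b).

\emph{4. Proof of (c).} We prove a local statement, which is needed again in Step 5. Suppose that $R_p[\lambda^+]\ge\kappa$ for $x,x'\le\rho$, and that
\[
\PP(x_{t_1}\le r)\ge\theta>1/\kappa,\qquad \Theta r<\rho,\qquad\mbox{where }\ \Theta=\Big(\frac{\kappa\theta}{\kappa\theta-1}\Big)^{1/p}.
\]
As long as $t<T^*$ and $r+t-t_1\le\rho$, identity \eqref{vir} gives $G'\le-(\kappa\theta-1)J$. Moreover, $G(t_1)\le b(t_1)r^p$ and $J(s)\ge p\,b(t_1)(r+s-t_1)^{p-1}$. Hence
\[
b(t_1)\big((r+t-t_1)^p-r^p\big)\le\int_{t_1}^tJ\,ds\le\frac{b(t_1)r^p}{\kappa\theta-1},
\]
and so $r+t-t_1\le\Theta r$. Since $\Theta r<\rho$, we conclude that
\begin{equation}\label{life}
T^*-t_1\le(\Theta-1)r,\qquad\int_{t_1}^{T^*}J\,ds\le\frac{r^p}{\kappa\theta-1}.
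\end{equation}
With $\rho=\infty$, $t_1=0$ and $r$ large, this proves (c).

\emph{5. The bound $\underline\kappa q\le1$.} Suppose that it fails. Choose $\kappa\in(0,\underline\kappa)$ and $\theta$ with $1/\kappa<\theta<q$. Choose $\rho\le1$ so that $\kappa\le R_p[\lambda^+]\le\kappa_1:=\overline\kappa+1$ for $x,x'\le\rho$. Let $r=r(t_1)>0$ be a $\theta$-quantile of $x_{t_1}$:
\[
\PP(x_{t_1}<r)\le\theta\le\PP(x_{t_1}\le r).
\]
Since $\theta<q$, we have $r\to0$ as $t_1\uparrow T^*$. So \eqref{life} holds for $t_1$ close to $T^*$, and we may also assume $\delta\le\rho/2$.

Fix $\epsilon\in(0,\rho/2]$ and consider a trajectory with $r\le x_{t_1}\le\epsilon$. Until its next arrival, $r\le x_t\le\rho$. On $B_t'$ we have $x_t'\le\rho$, and the bound on $R_p$ gives
\[
\lambda^+(t,X_t,X_t')\le\kappa_1\big(r^{-1}+r^{-p}p\,(x_t')^{p-1}\big).
\]
Outside $B_t'$ we have $x'_t>r$, and (A3) gives $\lambda^+\le K\Phi(r,r)=2K/r$. The arrival intensity of this trajectory is therefore at most the deterministic function
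\[
\bar h(t)=(\kappa_1+2K)r^{-1}+\kappa_1r^{-p}J(t).
\]
By \eqref{life},
\[
\int_{t_1}^{T^*}\bar h\,dt\le C_1:=(\kappa_1+2K)(\Theta-1)+\frac{\kappa_1}{\kappa\theta-1},
\]
and $C_1$ depends neither on $t_1$ nor on $\epsilon$. Independently of $X_{t_1}$, with probability at least $e^{-C_1}$ the measure $\Pi^+$ has no point under the graph of $\bar h$ over $(t_1,T^*)$. In that case there is no further arrival and $x_*=x_{t_1}+\delta$. Thus
\[
\PP(x_{t_1}\le\epsilon)-\theta\le\PP(r\le x_{t_1}\le\epsilon)\le e^{C_1}\PP(0<x_*\le\epsilon+\delta).
\]
Letting $t_1\uparrow T^*$ and then $\epsilon\downarrow0$, we obtain $q\le\theta$, a contradiction. Theorem \ref{t2} is proved.

\subsection{Long time behaviour}
We now take $\lambda^+=c/\sqrt{xx'}$ with $0<c\le1/2$. By Corollary \ref{cor}, the solution is global.

\begin{theorem}\label{t3}
For this kernel, assume (A1) and (A2). Suppose that $x_0$ has a bounded density and that $\ell:=\E\sqrt{x_0}<\infty$.
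\begin{itemize}
\item[(a)] If $c<1/2$, then
\[
c\le\liminf_{t\to\infty}\frac{\E N^+_t}{\ln t}\le\limsup_{t\to\infty}\frac{\E N^+_t}{\ln t}\le\frac1{|\ln(2c)|}.
\]
\item[(b)] If $c=1/2$, then the law of $x_t$ converges in total variation to the law with density $\pi(x)=2\ell^{-2}e^{-2\sqrt x/\ell}$. For each $T>0$, the arrival stream on $[t,t+T]$, shifted to $[0,T]$, converges in total variation to the stationary renewal stream whose intervals have the tail $e^{-2\sqrt x/\ell}$.
\end{itemize}
\end{theorem}

The critical queue thus keeps a memory of its initial law: the limiting arrival rate is $2/\ell^2$.

\medskip
{\em Proof of Theorem \ref{t3}.} Put $m(t)=\E x_t^{-1/2}$, which is locally bounded by Theorem \ref{t1}. The arrival intensity is $h(t,x)=c\,m(t)x^{-1/2}$, and the mean arrival rate is $u^+(t)=c\,m(t)^2$. Conditioning on the time $s$ of the last arrival shows that $x_t$ has a density $n_t$, given by
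\begin{equation}\label{char}
n_t(t-s)=g(s)\exp\Big(-\int_{s\vee0}^th(v,v-s)\,dv\Big),\qquad s<t .
\end{equation}
Here $g(s)=u^+(s)$ for $s>0$ and $g(s)=n_0(-s)$ for $s<0$. In particular,
\[
n_t\le\bar n(t):=\|n_0\|_\infty\vee\sup_{s\le t}u^+(s).
\]
The moment identity with $p=1/2$ and without localization, and Jensen's inequality, give
\begin{equation}\label{mom}
\E\sqrt{x_t}=\ell+\big(\tfrac12-c\big)\int_0^tm\,ds,\qquad m(t)\ge\frac1{\E\sqrt{x_t}} .
\end{equation}

For $\xi>0$ consider the probability densities $e_\xi(s)=\xi e^{-\xi s}$ and $\pi_\xi(x)=\frac12\xi^2e^{-\xi\sqrt x}$. Note that $\int\sqrt x\,\pi_\xi=2/\xi$ and $\pi=\pi_{2/\ell}$. The function $f_t(s)=2n_t(s^2)/m(t)$ is a probability density with mean $1/m(t)$. Write $H(t)=\int n_t\ln n_t$ and $\KL(f|g)=\int f\ln(f/g)\ge0$. Appendix 2 proves that
\begin{equation}\label{H}
H(t)=H(0)+\ln(2c)\,\E N_t^+-\int_0^tu^+(v)\,\KL(f_v\,|\,e_{m(v)})\,dv .
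\end{equation}
Also, directly from the definitions,
\begin{equation}\label{gibbs}
0\le\KL(n_t|\pi_\xi)=H(t)-\ln(\xi^2/2)+\xi\,\E\sqrt{x_t}.
\end{equation}

\emph{Proof of (a).} Since $x_t\le x_0+t$, we have $\E\sqrt{x_t}\le\ell+\sqrt t$. By \eqref{mom}, $u^+(t)\ge c(\ell+\sqrt t)^{-2}$, which gives the lower bound. Taking $\xi=1/(\ell+\sqrt t)$ in \eqref{gibbs}, we get $H(t)\ge-2\ln(\ell+\sqrt t)-1-\ln2$. The upper bound now follows from \eqref{H}.

\emph{Proof of (b).} Here $\E\sqrt{x_t}=\ell$ and $m\ge1/\ell$. By \eqref{H} and \eqref{gibbs}, $\KL(n_t|\pi)$ is non-increasing, and
\begin{equation}\label{diss}
\int_0^\infty\KL(f_t\,|\,e_{m(t)})\,dt<\infty .
\end{equation}
The entropy inequality for the partition into $[0,r]$ and its complement gives
\[
\PP(x_t\le r)\,\ln\Big(1\Big/\int_0^r\pi\Big)\le\KL(n_0|\pi)+\ln2 .
\]
So there is $r\le1$ with $\PP(x_t\le r)\le1/8$ for all $t$. By \eqref{bath}, $m\le r^{-1/2}+2\sqrt{\bar n/8}$, whence $u^+=m^2/2\le r^{-1}+\bar n/2$. It follows that $\bar n(t)\le n_*:=\|n_0\|_\infty\vee(2/r)$ for all $t$, and that $m$ is bounded.

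Next, $h(t,x)\ge x^{-1/2}/(2\ell)$. By \eqref{char}, $n_t(x)\le n_*e^{-\sqrt x/\ell}$ for $x<t$. With $d_t=\sqrt{x_0+t}-\sqrt{x_0}$, dominated convergence gives
\[
\E[\sqrt{x_t};x_t>t]\le\E\big[(\sqrt{x_0}+d_t)e^{-d_t/\ell}\big]\to0 .
\]
Therefore
\begin{equation}\label{ui}
\lim_{R\to\infty}\limsup_{t\to\infty}\E[\sqrt{x_t};x_t>R]=0 .
\end{equation}

By \eqref{diss} there are $t_j\to\infty$ such that $\KL(f_{t_j}|e_{m(t_j)})\to0$ and $m(t_j)\to\xi\in[1/\ell,\infty)$. Pinsker's inequality gives $f_{t_j}\to e_\xi$ in $L^1$, so $n_{t_j}\to\pi_\xi$ in $L^1[0,R]$ for each $R$. By \eqref{ui}, $\ell=2/\xi$, that is, $\pi_\xi=\pi$. The densities are uniformly bounded, so $\int_0^Rn_{t_j}\ln n_{t_j}\to\int_0^R\pi\ln\pi$. The tails of these integrals are uniformly small by \eqref{ui} and inequality \eqref{young} of Appendix 2. Thus $\KL(n_{t_j}|\pi)\to0$, and by monotonicity $\KL(n_t|\pi)\to0$. This proves that $n_t\to\pi$ in $L^1$. Since $n_t\le n_*$, it also follows that $m(t)\to\int x^{-1/2}\pi=2/\ell$.

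The stationary renewal stream in the statement has hazard rate $x^{-1/2}/\ell$ and elapsed time density $\pi$. Couple its elapsed time maximally with $x_t$, and drive both streams after time $t$ by $\Pi^+$. As in \eqref{D}, they differ on $[t,t+T]$ with probability at most
\[
\frac12\|n_t-\pi\|_{L^1}+\frac1\ell\int_t^{t+T}\Big|m(s)-\frac2\ell\Big|\,ds ,
\]
which tends to zero. Theorem \ref{t3} is proved.

\section*{Appendix 1}
The following known representation was used in the proof of uniqueness.

\begin{lemma}[{Poisson embedding; \cite[Ch.~XIV]{Ja}, see also \cite{BM}}]\label{emb}
Let $N^\pm$ be adapted counting processes on $[0,T)$ without common jumps, with predictable intensities $h^\pm_t$, and with $\E N^\pm_t<\infty$ for $t<T$. Then an extension of the filtered probability space carries independent measures $\Pi^\pm$ on $(0,T)\times(0,\infty)$, Poisson with Lebesgue intensity relative to the extended filtration, such that
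\[
N_t^\pm=\int_{(0,t]}\int_0^\infty1(v\le h^\pm_s)\,\Pi^\pm(ds,dv),\qquad t<T .
\]
\end{lemma}

\section*{Appendix 2}
We prove \eqref{H}. The inequality $-n\ln n\le ns+e^{-s}$, for $n,s\ge0$, gives
\begin{equation}\label{young}
n_t(x)|\ln n_t(x)|\le n_t(x)\big(\ln^+\bar n(t)+\sqrt x\big)+e^{-\sqrt x}.
\end{equation}
So $\int n_t|\ln n_t|\,dx$ and $\int x^{-1/2}n_t|\ln n_t|\,dx$ are locally bounded in $t$.

Let $F(n)=n\ln n-n$. For fixed $s<t$, formula \eqref{char} implies
\[
F(n_t(t-s))=F(g(s))-\int_{s\vee0}^th(v,v-s)\,n_v(v-s)\ln n_v(v-s)\,dv .
\]
Integrate this over $s\in(-\infty,t)$. Fubini's theorem applies by \eqref{young}, and $\int n_t=\int n_0=1$. We obtain
\begin{equation}\label{H1}
H(t)-H(0)=\int_0^t\Big(F(u^+(v))-c\,m(v)\int_0^\infty x^{-1/2}n_v\ln n_v\,dx\Big)dv .
\end{equation}
We drop the time argument. Since $f$ has mean $1/m$, we have $\int f\ln f=\KL(f|e_m)+\ln m-1$. The substitution $x=s^2$ then gives
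\[
c\,m\int_0^\infty x^{-1/2}n\ln n\,dx=u^+\int_0^\infty f\ln\frac{mf}2\,ds=u^+\Big(\ln\frac{m^2}2-1+\KL(f|e_m)\Big).
\]
On the other hand, $F(u^+)=u^+(\ln(cm^2)-1)$. The integrand in \eqref{H1} therefore equals $u^+\ln(2c)-u^+\KL(f|e_m)$, which proves \eqref{H}.

\end{document}
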